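# Q-Step Methods for Almost Homogeneous Equations: A Convergence Domain Independent of q and of the Conditioning

Claude

*Autonomous unpublished manuscript*

**Abstract:** The known convergence ball for the q-step method of Argyros and George requires an invertible derivative at the solution, and it shrinks to a point as the solution approaches a singularity. We give a computable convergence domain that does not shrink. It is the same for every number q of corrector steps, and it persists at singular solutions, with null spaces of any dimension. We assume that the operator is almost homogeneous on a truncated cone, in a sense involving only its first derivative, and that the middle step of the method consists of Newton-type substeps. The assumption on the operator holds, for instance, in a cone at every smooth simple fold. We obtain error bounds that are uniform in the conditioning, and the exact convergence ratio in the singular case. We also show that the iterates may leave the cone if the Dini condition in the hypotheses is dropped. Examples are given at the end.

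***Keywords*:** multi-step method, local convergence, singular solution, nearly singular solution, Fréchet derivative, Banach space

## 1. Introduction

Many problems in the sciences lead to an equation

$$F(x)=0, \tag{1}$$

where $F:D\subseteq B_1\to B_2$ is continuously Fréchet differentiable, $B_1,B_2$ are Banach spaces and $D$ is open. A solution $x^*$ is usually approximated by iteration, and multi-step methods save work by using each derivative several times. Following Xiao and Yin [19], Argyros and George [1] studied the method defined for $n=0,1,2,\ldots$ by

$$
\begin{aligned}
y_n&=x_n-F'(x_n)^{-1}F(x_n),\\
z_n^{(0)}&=\varphi_1(x_n,y_n),\\
z_n^{(i)}&=z_n^{(i-1)}-\tfrac12\big(F'(x_n)^{-1}+F'(y_n)^{-1}\big)F(z_n^{(i-1)}),\qquad i=1,\ldots,q,\\
x_{n+1}&=z_n^{(q)},
\end{aligned}\tag{2}
$$

where $\varphi_1$ is an iteration operator. Their Theorem 2.1 gives a convergence ball and error bounds under conditions on $F'$ alone. Related results appear in [2–4], and optimal balls for Newton's method are discussed in [9].

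These results assume that $F'(x^*)$ is invertible. They also say little when $F'(x^*)$ is ill conditioned, as it is near a turning point. A better radius cannot remedy this: if $F'(o)$ is singular, no convergence ball about $x^*$ has radius greater than $\|x^*-o\|$. The shape of the domain has to change.

For Newton's method at singular solutions, conical and starlike domains go back to Reddien [17], Griewank [11], and Decker, Keller and Kelley [6]. Weaker smoothness and perturbed steps are treated in [10, 13, 16] under a second order regularity condition. Some such condition is needed, since Newton's method can fail at irregular singularities [12]. The idea of keeping a conical domain when the solution is only nearly singular is due to Decker and Kelley [8], again for Newton's method. Frozen derivatives at singular solutions were studied for the chord method in [7] and for a Shamanskii-like scheme in [14]. Other methods are treated in [5, 15]. The papers [7, 8, 11, 14] are the closest to ours. We know of no earlier domain for a multi-step method that is uniform both in the number of substeps and in the distance to the singularity.

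We extend the convergence statement of [1, Theorem 2.1] in three ways.

* The invertibility of $F'(x^*)$ is no longer assumed.
* The convergence domain is explicit, does not depend on $q$, and does not degenerate as $\|F'(x^*)^{-1}\|\to\infty$.
* One error bound covers regular and singular solutions. Its leading ratio is $O(q^{-1/(m-1)})$, where $m>1$ is the highest degree of homogeneity, and this ratio is attained in the singular case.

As in [1], no derivative beyond the first is used. There are two restrictions. The operator must be almost homogeneous on a truncated cone, as specified in $(C_1)$–$(C_4)$ below. Also, $\varphi_1(x_n,y_n)$ must be obtained from $y_n$ by finitely many *substeps*

$$z\mapsto z-\big(\alpha_1F'(x_n)^{-1}+\alpha_2F'(y_n)^{-1}\big)F(z),\qquad \alpha_1,\alpha_2\ge0,\quad \alpha_1+\alpha_2\le1. \tag{3}$$

This covers Newton's method, Traub's method, the Shamanskii methods, and the two-step Newton method tested in [1]. The purely metric condition on $\varphi_1$ in [1] does not suffice at a singular solution (Example 3.3).

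Section 2 contains the convergence analysis and Section 3 the examples.

## 2. Local convergence analysis

The analysis rests on the following conditions (C). The grading by degrees in $(C_1)$ is borrowed from $p$-regularity theory [18].

$(C_1)$ $B_1=X_1\oplus\cdots\oplus X_\ell$ with bounded projections $P_j$ and $X_\ell\ne\{0\}$. Real numbers $1\le m_1<\cdots<m_\ell=m$ are given, with $m>1$.

We use the equivalent norm $|x|=\sum_j\|P_jx\|$, its operator norm, and its open and closed balls $U$ and $\bar U$. Put

$$\Lambda=\sum_jm_jP_j,\qquad t^\Lambda=\sum_jt^{m_j}P_j,\qquad \mu=m-1,\qquad \lambda=\frac\mu m,\qquad \kappa=\frac{\mu-\nu}{17(m+1)},$$

where $\nu=m_{\ell-1}-1$ if $\ell>1$, and $\nu=0$ if $\ell=1$.

$(C_2)$ There are $o,v\in B_1$, $0\le t_*<T$ and $\rho>0$ such that $D$ contains

$$K=\{o+t\xi:\ t_*\le t\le T,\ \xi\in\bar U(v,\rho)\},$$

and $x^*=o+t_*v$ solves (1). There are an invertible $A\in L(B_1,B_2)$ and $h^*\in X_\ell$ such that the rescaled operators

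$$G_t(\xi)=t^{-\Lambda}A^{-1}F(o+t\xi)+(t_*/t)^mh^* \tag{4}$$

satisfy $G_t(v)\to h^*$ as $t\downarrow t_*$. (This limit is automatic if $t_*>0$.)

$(C_3)$ For $t\in(t_*,T]$ and $\xi\in\bar U(v,\rho)$,

$$|G_t'(\xi)-I|\le\kappa .$$

$(C_4)$ There are a nondecreasing function $w\ge0$ and a constant $\delta\ge0$ such that, for the same $t$ and $\xi$,

$$|G_t'(\xi)\xi-\Lambda G_t(\xi)|\le\varepsilon(t):=w(t)+\delta\,t_*/t .$$

$(C_5)$ $\varphi_1(x_n,y_n)$ is obtained from $y_n$ by a fixed finite, possibly empty, list of substeps (3).

Condition $(C_3)$ is a center condition on the rescaled derivative. Condition $(C_4)$ bounds the defect in Euler's identity for homogeneous maps. The number $t_*$ measures the distance from the solution to the vertex $o$.

Define

$$\Omega(t)=w(t)+\int_{t_*}^t\frac{w(s)}s\,ds+\delta,\qquad r(t)=\frac1{21}\Big(\rho-\frac{310}\lambda\,\Omega(t)\Big), \tag{5}$$

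and the convergence domain

$$S=\{o+t\xi:\ t_*<t\le T,\ |\xi-v|<r(t)\}. \tag{6}$$

Neither $q$ nor $\varphi_1$ occurs in (5) or (6). If $w$ satisfies the Dini condition $\int_0^Tw(s)\,ds/s<\infty$, then integrating from $0$ in (5) gives a lower bound for $r(t)$ that is free of $t_*$.

Finally, define a ratio $u$. Start from the number $\lambda$ and apply the map

$$e\mapsto e-\frac{\alpha_1+\alpha_2\lambda^{-\mu}}m\,e^m \tag{7}$$

once for each substep of $\varphi_1$, and then $q$ times with $\alpha_1=\alpha_2=\frac12$. The result is $u$. Set $\Theta=\max\{u,7/8\}$.

**Theorem 2.1** *Suppose that the conditions (C) hold. Let $q\ge0$, and let $x_0=o+t_0\xi_0\in S$, where $t_*<t_0\le T$ and $|\xi_0-v|<r(t_0)$. Then method (2) is well defined, all the points it produces lie in $K$, and $x_n\to x^*$. For every $n\ge0$,*

$$|x_n-x^*|\le(|v|+\rho)\,u^nt_0+\rho\min\{t_*,\ (1+2mn)\Theta^nt_0\}, \tag{8}$$

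*and*

$$0<u\le(\lambda^{-\mu}+\lambda q)^{-1/\mu}\le\lambda<1. \tag{9}$$

*Moreover:*

*(a) If $t_*=0$, then $F'(x^*)$ is not invertible and $\|x_{n+1}-x^*\|/\|x_n-x^*\|\to u$.*

*(b) If $t_*>0$, then $F'(x^*)$ is invertible and the convergence is superlinear. Its order is at least $q+2$ if $\|F'(x)-F'(x^*)\|=O(\|x-x^*\|)$.*

**Proof.** We compare (2) with the same method applied to a scalar equation. The deviation from this scalar model obeys a maximum principle, so it does not accumulate over the substeps.

By affine invariance we may take $o=0$, $B_2=B_1$ and $A=I$. Write $\Omega=\Omega(t_0)$, so that $\varepsilon\le\Omega$ on $(t_*,t_0]$ and $\int_{t_*}^{t_0}\varepsilon(t)\,dt/t\le\Omega$. Put

$$c=\frac{\mu-\nu}8\le\frac\mu8,\qquad k=\frac c{m+1}<\frac18 .$$

We have $\kappa<1/17$. By the Banach lemma, any operators $J,\tilde J$ within distance $\kappa$ of $I$ are invertible and satisfy

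$$|J\tilde J^{-1}-I|\le\frac{2\kappa}{1-\kappa}\le k. \tag{10}$$

In particular, $F'(t\xi)=t^{\Lambda-I}G_t'(\xi)$ is invertible for $t\in(t_*,T]$ and $\xi\in\bar U(v,\rho)$. Differentiating (4) gives $t\,\partial_tG_t(\xi)=G_t'(\xi)\xi-\Lambda G_t(\xi)$. Hence, for $\tau\le\sigma$,

$$|G_\sigma(\xi)-G_\tau(\xi)|\le\int_\tau^\sigma\varepsilon(t)\frac{dt}t,\qquad |G_\sigma(v)-h^*|\le\int_{t_*}^\sigma\varepsilon(t)\frac{dt}t. \tag{11}$$

By $(C_3)$,

$$(1-\kappa)|\xi-\eta|\le|G_t(\xi)-G_t(\eta)|\le(1+\kappa)|\xi-\eta|\qquad(\xi,\eta\in\bar U(v,\rho)). \tag{12}$$

*Step 1. The scalar model.* For $t>t_*$ let

$$f(t)=\frac{t^m-t_*^m}m,\qquad \chi(t)=\frac{t_*^m}{f(t)} .$$

Then $\chi$ is nonincreasing and $f(t)=t^m/(m+\chi(t))$. Apply method (2) to $f$, starting at $t_0$. Denote the counterparts of $x_n,y_n$ by $t_n,s_n$, and put $\chi_n=\chi(t_n)$. We regard the Newton step as a substep with $\alpha_1=1$ in which the index $i=2$ is absent.

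Within the $n$th iteration put $\sigma_1=t_n$ and $\sigma_2=s_n$. A substep sends a point $\tau$ with $t_*<\tau\le\sigma_i$ to

$$\tau'=\tau\Big(1-\frac a{m+\chi(\tau)}\Big),\qquad a=\sum_i\alpha_ia_i\in[0,1],\qquad a_i=(\tau/\sigma_i)^\mu. \tag{13}$$

Since $\tau^\mu(\tau-t_*)/m\le f(\tau)<\tau^\mu(\tau-t_*)$, we get

$$0<\tau'-t_*\le(1-a/m)(\tau-t_*).$$

Thus the scalar points do not increase and stay above $t_*$.

Let $e=(\tau-t_*)/(t_n-t_*)$. After the Newton step, $e\le\lambda$. In the later substeps $\tau/\sigma_i\ge(\tau-t_*)/(\sigma_i-t_*)$, so $a\ge(\alpha_1+\alpha_2\lambda^{-\mu})e^\mu$. The map (7) is increasing on $(0,\lambda]$ and sends this interval into itself. Therefore

$$t_{n+1}-t_*\le u\,(t_n-t_*),\quad\text{with equality if }t_*=0. \tag{14}$$

Since $(1-s)^{-\mu}\ge1+\mu s$ for $0\le s<1$, each application of (7) with $\alpha_1=\alpha_2=\frac12$ increases $e^{-\mu}$ by at least $\lambda$. This proves (9).

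With $\omega=1-(t_*/t_n)^m\in(0,1]$ we also have

$$\frac{f(s_n)}{f(t_n)}=\frac{(1-\omega/m)^m-1+\omega}\omega\le\frac{\exp(-\omega)-1+\omega}\omega\le\frac12 .$$

Together with (13), this gives

$$\chi_{n+1}\ge2\chi_n,\qquad t_n-s_n=\frac{t_n}{m+\chi_n}. \tag{15}$$

*Step 2. One substep.* Write each point produced by (2) as $\tau\xi$, where $\tau$ is the corresponding scalar point. We call $\xi$ its *direction*. In particular $x_n=t_n\xi_n$. Put

$$E_n=\frac98\int_{t_{n+1}}^{t_n}\varepsilon(t)\frac{dt}t+\frac{17}8\sup_{[t_{n+1},t_n]}\varepsilon\ \le\ 4\Omega .$$

Consider a substep $\tau\xi\mapsto\tau'\xi'$ of the $n$th iteration, with derivatives taken at the points $\sigma_i\eta_i$. Assume that $\xi,\xi',\eta_i\in\bar U(v,\rho)$. Fix any $h\in X_\ell$ and set

$$d=G_\tau(\xi)-h,\quad d'=G_{\tau'}(\xi')-h,\quad d_i=G_{\sigma_i}(\eta_i)-h,\quad d^*=h^*-h.$$

With $\chi=\chi(\tau)$, define

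$$Q=\mu-c+(1-k)\chi\ge\tfrac78(\mu+\chi),\qquad L_i=|(\Lambda-I)d_i|+c|d_i|+\tfrac98\chi|d^*|+E_n.$$

We claim that

$$|d'|\le\max\{|d|,\ \max_iL_i/Q\}, \tag{16}$$

and that for the Newton step

$$(\mu+\chi)|d'|\le(c+k\chi)|d|+L_1. \tag{17}$$

Put $p=m+\chi$, $\Gamma_i=G_{\sigma_i}'(\eta_i)^{-1}$ and $\Delta_i=(\tau/\sigma_i)^{\Lambda-I}$. Since $(t_*/\tau)^m=\chi/p$ and $h,d^*\in X_\ell$, formula (4) gives

$$F'(\sigma_i\eta_i)^{-1}F(\tau\xi)=\frac\tau p\,\Gamma_i\big(a_imh+p\Delta_id-a_i\chi d^*\big).$$

By $(C_4)$, $m\Gamma_ih=\eta_i-\Gamma_i(\Lambda d_i+e_i)$ with $|e_i|\le\varepsilon(\sigma_i)$. Substituting this in (3) and using (13), we obtain

$$(p-a)(\xi'-\xi)=\sum_i\alpha_i\big[a_i(\xi-\eta_i)+a_i\Gamma_i(\Lambda d_i+\chi d^*+e_i)-p\Gamma_i\Delta_id\big]. \tag{18}$$

Let $J$ and $J_i$ be the averages of $G_\tau'$ over the segments $[\xi,\xi']$ and $[\eta_i,\xi]$. They lie within distance $\kappa$ of $I$. By (11),

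$$J_i(\xi-\eta_i)=d-d_i+\zeta_i,\qquad d'-d=J(\xi'-\xi)+\zeta,$$

where

$$|\zeta_i|\le\int_{t_{n+1}}^{t_n}\varepsilon(t)\frac{dt}t,\qquad |\zeta|\le\log\frac\tau{\tau'}\sup_{[t_{n+1},t_n]}\varepsilon\le\frac a{p-a}\sup_{[t_{n+1},t_n]}\varepsilon .$$

Apply $J$ to (18) and use (10) for $JJ_i^{-1}$ and $J\Gamma_i$. With $\Delta=\sum_i\alpha_i\Delta_i$, the result is

$$(p-a)d'=p(I-\Delta)d+\sum_i\alpha_ia_i\big[(\Lambda-I)d_i+\chi d^*\big]+R,$$

$$|R|\le kp\sum_i\alpha_i|\Delta_id|+\sum_i\alpha_ia_i\big[k|d|+c|d_i|+k\chi|d^*|+E_n\big].$$

On each $X_j$ the operator $\Delta_i$ is multiplication by a number in $[a_i,1]$. Since $|\cdot|$ is the sum of the norms of the components,

$$|(I-\Delta)d|=|d|-|\Delta d|,\qquad \sum_i\alpha_i|\Delta_id|=|\Delta d|\ge a|d|.$$

Using $(1-k)p-1-k=Q$, we conclude that

$$(p-a)|d'|\le(p-a-aQ)|d|+\sum_i\alpha_ia_iL_i. \tag{19}$$

Here $aQ\le p-1\le p-a$. So (19) bounds $|d'|$ by a convex combination of $|d|$ and the numbers $L_i/Q$, which proves (16). For the Newton step $a=1$, and (19) is (17).

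*Step 3. One iteration.* Call a finite initial part of the computation a *run* if all its directions lie in $\bar U(v,\rho)$. We allow the weights of its last substep to be multiplied by a factor $\theta\in[0,1]$, both in (3) and in (13). Step 2 applies to such a damped substep too. The estimates in Steps 3 and 4 concern the points of a run.

For a point $\tau\xi$ let $V=|G_\tau(\xi)-h^*|$. Let $V_n$ and $V_n^y$ be the values of $V$ at $x_n$ and $y_n$.

First take $h=h^*$. Then $d^*=0$ and $L_i\le\frac98\mu|d_i|+E_n$. By (17),

$$V_n^y\le\frac{(\frac54\mu+\frac18\chi_n)V_n+E_n}{\mu+\chi_n}\le\frac54V_n+\frac{E_n}\mu. \tag{20}$$

Hence $L_i/Q\le\frac97(\frac54V_n+E_n/\mu)+\frac87E_n/\mu$. Repeated use of (16) shows that every point of the $n$th iteration satisfies

$$V\le2V_n+3E_n/\mu. \tag{21}$$

Suppose that $\chi_n>\mu/2$, and put $\hat E_n=E_n/(\mu+\chi_n)$. Then (20) gives $V_n^y\le\frac78V_n+\hat E_n$. Since $\chi\ge\chi_n$ throughout the iteration, $L_i/Q\le\frac67(V_n+\hat E_n)+\frac87\hat E_n$. Thus $y_n$ and all later points of the iteration, including $x_{n+1}$, satisfy

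$$V\le\tfrac78V_n+2\hat E_n\qquad(\chi_n>\mu/2). \tag{22}$$

After a damped Newton step, (16) bounds $V$ by the maximum of $V_n$ and the right side of (22).

Next put $g_n=G_{t_n}(\xi_n)$, take $h=P_\ell g_n$, and let $b_n=|g_n-h|$. Then

$$V_n=b_n+|d^*|,\qquad |(\Lambda-I)d_1|\le\nu b_n.$$

Set $E_n'=E_n+\frac98\chi_{n+1}V_n$. By (17) and $k\mu\le c$, the value of $|d|$ at $y_n$ is at most

$$\frac{(\nu+2c+k\chi_n)b_n+E_n'}{\mu+\chi_n}\le Y:=\frac{(\mu-6c)b_n+E_n'}\mu .$$

In all later substeps of the iteration, $L_1\le\mu Y$, $L_2\le(\mu+c)Y+E_n'$ and $Q\ge\mu-c$. So (16) yields

$$|g_{n+1}-P_\ell g_n|\le\gamma b_n+\frac{17}{7\mu}E_n',\qquad \gamma=\frac{(\mu+c)(\mu-6c)}{\mu(\mu-c)}<1. \tag{23}$$

Adding $|d^*|=V_n-b_n$, we get

$$V_{n+1}\le\Big(1+\frac{3\chi_{n+1}}\mu\Big)V_n-(1-\gamma)b_n+\frac{3E_n}\mu. \tag{24}$$

*Step 4. A bound for the whole run.* Let $n_1$ be the first index with $\chi_{n_1}>\mu/2$. It is finite if $t_*>0$, by (15), and we put $n_1=\infty$ if $t_*=0$.

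For $n<n_1$, (15) gives $t_{n+1}\le(1-\frac2{3m})t_n$. Since $w$ is nondecreasing,

$$\sum_{n<n_1}w(t_n)\le w(t_0)+\frac{3m}2\int_{t_*}^{t_0}w(t)\frac{dt}t,\qquad \sum_{n<n_1}\frac{t_*}{t_{n+1}}\le\frac{3m}2 .$$

Therefore

$$\sum_{n<n_1}E_n\le\Big(\frac98+\frac{51m}{16}\Big)\Omega\le5m\Omega. \tag{25}$$

By (15) again,

$$\prod_{1\le n<n_1}\Big(1+\frac{3\chi_n}\mu\Big)\le\prod_{i\ge0}\Big(1+\frac3{2^{i+1}}\Big)\le\frac52\cdot\frac74\cdot\frac{11}8\exp(3/8)<9.$$

Thus (24) gives $V_n\le9\big(V_0+\frac3\mu\sum_{i<n}E_i\big)$ for $n<n_1$. By (21) and (25), all points of the iterations with $n<n_1$ satisfy

$$V\le M:=18V_0+270\,\Omega/\lambda. \tag{26}$$

For $n\ge n_1$ we have $2\hat E_n\le8\Omega/\mu\le M/8$, so (22) and the sentence after it preserve this bound. Hence (26) holds on every run.

By (11) and (12), $V_0\le\frac{18}{17}|\xi_0-v|+\Omega$. The same inequalities show that every direction in a run satisfies

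$$|\xi-v|\le\rho_1:=\frac{M+\Omega}{1-\kappa}\le21|\xi_0-v|+\frac{310}\lambda\Omega<\rho. \tag{27}$$

*Step 5. The method is well defined.* The point $x_0$ alone is a run. Suppose that the computation up to some point is a run. The next substep is defined, because the derivatives it uses are invertible.

Multiply the weights of this substep by $\theta\in[0,1]$ and call the new direction $\xi'(\theta)$. It depends continuously on $\theta$, and $|\xi'(0)-v|\le\rho_1$. By (27), $|\xi'(\theta)-v|$ takes no value in $(\rho_1,\rho]$. Hence $|\xi'(1)-v|\le\rho_1$. By induction, the whole computation is defined and stays in $K$, and all the preceding estimates hold.

*Step 6. The error bound.* By (14),

$$|x_n-x^*|\le(t_n-t_*)|\xi_n|+t_*|\xi_n-v|\le(|v|+\rho)u^nt_0+t_*|\xi_n-v|.$$

The last term is at most $\rho t_*$, so we may assume $t_*>0$. By (14) and (15),

$$\frac{t_*}{m+\chi_n}\le t_n-s_n\le u^nt_0.$$

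For $n<n_1$ this gives $t_*V_{n+1}\le t_*M\le\frac{3m}2Mu^nt_0$. For $n\ge n_1$ it gives $2t_*\hat E_n\le(8\Omega/\lambda)u^nt_0\le Mu^nt_0$. In view of (22), for every $n$,

$$t_*V_{n+1}\le\tfrac78t_*V_n+\tfrac{3m}2Mu^nt_0 .$$

Consequently $t_*V_n\le(1+2mn)\Theta^nMt_0$. By (11) and (12),

$$(1-\kappa)t_*|\xi_n-v|\le t_*V_n+\Omega\,t_*\log(t_n/t_*)\le(1+2mn)\Theta^n(M+\Omega)t_0.$$

Together with (27), this proves (8), and hence $x_n\to x^*$.

*Step 7. The asymptotic rate.* Let $t_*=0$. Then

$$P_\ell F'(0)=\lim_{t\downarrow0}t^\mu P_\ell G_t'(v)=0,$$

so $F'(x^*)$ is not invertible. Also $P_\ell G_t'(0)=0$, so $(C_3)$ forces $0\notin\bar U(v,\rho)$.

Now $\chi\equiv0$, and (24) and (25) give $\sum b_n<\infty$. By (23), $|g_{n+1}-g_n|\le2b_n+3E_n/\mu$, which is summable. By (11) and (12), $\sum|\xi_{n+1}-\xi_n|<\infty$. Thus $\xi_n$ has a limit in $\bar U(v,\rho)$, and this limit is nonzero. Since $x_n=u^nt_0\xi_n$, assertion (a) follows.

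Let $t_*>0$. By continuity $(C_3)$ holds at $t=t_*$, so $F'(x^*)$ is invertible. Let $\beta_n$ be the supremum of $|F'(x)-F'(x^*)|$ over $\bar U(x^*,|x_n-x^*|)$, for large $n$. Then $\beta_n\to0$. For $z$ in this ball, $F(z)=(F'(x^*)+O(\beta_n))(z-x^*)$, so a substep multiplies the error by at most $1-\alpha_1-\alpha_2+O(\beta_n)$. The weights sum to $1$ in the Newton step and in the $q$ corrector steps. Hence, for large $n$, all points of the iteration lie in the ball and

$$|x_{n+1}-x^*|=O(\beta_n^{q+1})|x_n-x^*|.$$

This proves (b). ∎

**Remark 2.2** When the hypotheses of [1, Theorem 2.1] also hold, method (2) converges from the union of $S$ and the ball given there. We do not claim that $S$ contains that ball, and the constants in $\kappa$ and (5) have not been optimized. The gain appears when $t_*$ is small or zero. In case (a) the computational order of convergence tends to $1$ for every $q$. The corrector steps then improve the ratio $u$ and not the order.

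Next we show that the conditions (C) hold, with uniform constants, along a nondegenerate direction of a homogeneous principal part.

**Corollary 2.3** *Let $\Phi:D\to B_2$ be continuously differentiable, with $\Phi(o)=0$. Let $B_2=Y_1\oplus\cdots\oplus Y_\ell$ with bounded projections $\Pi_j$ and $Y_\ell\neq\{0\}$, and let $m_j$ be as in $(C_1)$. Let $H$ be continuously differentiable on an open cone containing $v$, with $\Pi_jH$ positively homogeneous of degree $m_j$. Suppose that*

*(i) $H'(v)$ is invertible and $\Pi_jH(v)=0$ for $j<\ell$;*

*(ii) $\|t^{1-m_j}\Pi_j\Phi'(o+t\xi)-\Pi_jH'(\xi)\|\le w_0(t)$ for all $j$, all $\xi$ near $v$ and all small $t>0$, where $w_0$ is nondecreasing and satisfies the Dini condition.*

*Then there are $T,r_0,C>0$ with the following property. Let $0\le t_*<t_0\le T$, $\|\xi^*-v\|<r_0$, $\|\xi_0-v\|<r_0$ and $x^*=o+t_*\xi^*$. For every $q\geq0$ and every $\varphi_1$ as in $(C_5)$, method (2) for $F=\Phi-\Phi(x^*)$, started at $o+t_0\xi_0$, converges to $x^*$, and*

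$$\|x_n-x^*\|\le C\big(u^nt_0+\min\{t_*,(n+1)\Theta^nt_0\}\big).$$

*Assertions (a) and (b) of Theorem 2.1 hold.*

**Proof.** Put $A=H'(v)$, $P_j=A^{-1}\Pi_jA$, $\hat H=A^{-1}H$ and $\Phi_t(\xi)=t^{-\Lambda}A^{-1}\Phi(o+t\xi)$. Euler's identity reads $\hat H'(\xi)\xi=\Lambda\hat H(\xi)$. It gives

$$\Phi_t(\xi)-\hat H(\xi)=\int_0^1\theta^{\Lambda-I}\big(\Phi_{\theta t}'(\xi)-\hat H'(\xi)\big)\xi\,d\theta .$$

By (ii), both $\Phi_t-\hat H$ and $\Phi_t'-\hat H'$ are $O(w_0(t))$ near $v$. Also $w_0(t)\to0$ as $t\downarrow0$. So we can choose $\rho$, $T$ and a constant multiple $w$ of $w_0$ such that

$$|\Phi_t'(\xi)-I|\le\kappa,\qquad|\Phi_t'(\xi)\xi-\Lambda\Phi_t(\xi)|\le w(t)\qquad(0<t\le T,\ |\xi-v|\le2\rho).$$

If $t_*=0$, the conditions (C) hold with $h^*=\hat H(v)\in X_\ell$ and $\delta=0$.

If $t_*>0$ and $|\xi^*-v|\le\rho$, use $\xi^*$ in place of $v$. Put $h^*=P_\ell\Phi_{t_*}(\xi^*)$ and $\zeta=\Phi_{t_*}(\xi^*)-h^*$. Then $G_t=\Phi_t-(t_*/t)^\Lambda\zeta$, so the conditions (C) hold with $\delta=m|\zeta|$. By (i), $\delta=O(r_0+w_0(T))$.

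In both cases $\Omega(T)\to0$ as $r_0,T\to0$, uniformly in $t_*$ and $\xi^*$, while $\rho$ stays fixed. Theorem 2.1 therefore applies once $r_0$ and $T$ are small. ∎

In this corollary $\Pi_\ell\Phi'(o)=0$. Every convergence ball about $x^*$ thus has radius at most $t_*\|\xi^*\|$, whereas $T$ and $r_0$ do not depend on $t_*$.

For a standard case, let $\Phi''$ be Hölder continuous. Let $\Pi_1\ne I$ be a bounded projection onto the range of $\Phi'(o)$, and put $\Pi_2=I-\Pi_1$ and

$$H(\xi)=\Phi'(o)\xi+\tfrac12\Pi_2\Phi''(o)\xi^2.$$

Then (ii) holds with degrees $1$ and $2$. Condition (i) says that $v\in\ker\Phi'(o)$ and that $\Phi'(o)+\Pi_2\Phi''(o)v$ is invertible. This is the 2-regularity condition used in [13], and it holds at every simple fold.

For Griewank's regular singularities and fixed $q$, almost every direction of approach leads to convergence. As in [11], the reason is that the first iteration lands near the null space.

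**Corollary 2.4** *Let $B_1=B_2=\mathbb R^N$, let $m\ge2$ be an integer, and let $F$ be of class $C^{m+1}$ with $F(x^*)=0$. Let $\Pi_1\neq I$ be a projection onto the range of $F'(x^*)$, and put $\Pi_2=I-\Pi_1$. Suppose that $\Pi_2F^{(j)}(x^*)=0$ for $j<m$. Put*

$$H(\xi)=F'(x^*)\xi+\Pi_2F^{(m)}(x^*)\xi^m/m!,$$

*and suppose that $H'(v)$ is invertible for some $v\in\ker F'(x^*)$. Fix $q$, and fix $\varphi_1$ as in $(C_5)$. Then the set of initial points from which method (2) converges to $x^*$ with ratio $u$ has Lebesgue density one at $x^*$.*

**Proof.** Let $y(\xi)$ and $Z(\xi)$ be the results of the Newton step and of one full iteration for $H$, started at $\xi$. These maps are rational. Since $H'(v)v=mH(v)$, the iteration on the ray through $v$ is the scalar model, so $y(v)=\lambda v$ and $Z(v)=uv$. At both of these points $H'$ is invertible. Hence $H'$ is invertible at $\xi$, $y(\xi)$ and $Z(\xi)$ for all $\xi$ outside a proper algebraic set.

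Fix such a $\xi$. We have $F'(x^*)H'(\eta)^{-1}=\Pi_1$ whenever the inverse exists. Therefore $y(\xi)\in\ker F'(x^*)$, and the later substeps stay in this null space. So $Z(\xi)\in\ker F'(x^*)$, and Corollary 2.3 applies with $o=x^*$, with $Z(\xi)$ in place of $v$, and with $w_0(t)=O(t)$.

As $t\downarrow0$, the maps $(t^{-1}\Pi_1+t^{-m}\Pi_2)F(x^*+t\,\cdot)$ tend to $H$ in $C^1$ on bounded sets. By affine invariance, $x_0=x^*+t\xi$ gives $x_1=x^*+t(Z(\xi)+o(1))$. For all small $t$, Corollary 2.3 with $t_*=0$ gives convergence from $x_1$ with ratio $u$. This holds for almost every $\xi$ in the unit ball, and dominated convergence completes the proof. ∎

The Dini condition cannot be weakened if the iterates are to remain in $K$.

**Proposition 2.5** *Fix $m>1$, $q\geq0$ and $\varphi_1$ as in $(C_5)$. Let $w$ be nondecreasing on $(0,1]$, with $w(0+)=0$ and $\int_0^1w(t)\,dt/t=\infty$. Then there is a continuously differentiable $F:\mathbb R^2\to\mathbb R^2$ that satisfies $(C_1)$–$(C_4)$ with this $w$ and with $o=0$, $t_*=\delta=0$, such that the computation started at $u^jv$ leaves $K$ for every large $j$.*

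**Proof.** Let $\Sigma$ be the set of all points of the scalar model with $t_*=0$ and initial values $u^j$, $j\in\mathbb Z$. It is a finite union of geometric progressions with ratio $u$. Choose a smooth $\psi_0$ with $\psi_0(1)=0$ and $\psi_0'(1)=1$, whose support lies in $(u^{1/2},u^{-1/2})$ and meets $\Sigma$ only at $1$. Put

$$\psi(t)=\sum_{j\ge1}\beta_j\psi_0(t/u^j),\qquad\beta_j=\beta\,w(u^{j+1}/2).$$

For small $\beta>0$ we have $|\psi(t)|+|t\psi'(t)|\le2^{-m}w(t/2)$ on $(0,1]$. On $\Sigma$ we have $\psi=0$ and $\psi'\ge0$. Moreover $u^j\psi'(u^j)=\beta_j$ for $j\ge1$, and $\sum\beta_j=\infty$.

For $\xi_1>0$ consider

$$F(\xi_1,\xi_2)=\big(\xi_1^m/m,\ \xi_1^\mu\xi_2+\xi_1^m\psi(\xi_1)\big).$$

Multiply this map by a smooth compactly supported function of $\xi_2/\xi_1$ that equals $1$ on $[-1,1]$, and extend it by zero. The resulting $F$ is continuously differentiable, because $m>1$.

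Take $\ell=1$, $A=I$, $v=(1,0)$ and $h^*=v/m$. Then $(C_2)$ and $(C_3)$ hold for small $\rho\le\frac14$ and small $T$. The defect in $(C_4)$ equals $\xi_1^m|t\xi_1\psi'(t\xi_1)|\le w(t)$.

Suppose that the computation from $u^jv$ stays in $K$. Its first coordinates follow the scalar model. Write its points as $(\tau,\tau\omega)$, and the points where derivatives are taken as $(\sigma_i,\sigma_i\omega_i)$. In the notation of (13), a substep gives

$$\Big(1-\frac am\Big)\omega'=(1-a)\omega+\lambda\sum_i\alpha_ia_i\Big(\omega_i+\frac{\sigma_i\psi'(\sigma_i)}\mu\Big).$$

Thus $\omega'$ is a convex combination of $\omega$ and the numbers $\omega_i+\sigma_i\psi'(\sigma_i)/\mu$. The $n$th Newton step increases the slope $\omega$ by $\beta_{j+n}/\mu$, and the later substeps of that iteration cannot bring it below the new value. So the slopes of $x_n$ tend to infinity, although they are bounded on $K\setminus\{0\}$. This is a contradiction. ∎

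## 3. Numerical examples

In the first two examples we take the two-step Newton operator $\varphi_1(x,y)=y-F'(y)^{-1}F(y)$, together with $o=0$, $A=I$, $h^*=v/m$ and $\delta=0$. The number $t_*\ge0$ is a parameter.

**Example 3.1** Let $B_1=B_2=C[0,1]$ with the maximum norm, and define

$$F(x)(s)=\frac23\big(|x(s)|^{3/2}-t_*^{3/2}\big)+\int_0^1s\theta\,|x(s)-x(\theta)|^{3/2}\,d\theta .$$

Take $v\equiv1$, so that $x^*\equiv t_*$. Here $\ell=1$, $m=3/2$, $\kappa=1/85$ and $w=0$. The derivative is not Lipschitz continuous near $x^*$. On $\bar U(v,\rho)$ we have

$$|G_t'(\xi)-I|\le\rho+\tfrac32\sqrt{2\rho},$$

which is less than $\kappa$ for $\rho=3\cdot10^{-5}$. Since $T$ is arbitrary, method (2) converges for every $q$ from every point of the unbounded set

$$\bigcup_{t>t_*}U(tv,\ 1.4\cdot10^{-6}\,t).$$

By contrast, $F'(0)=0$, so any convergence ball about $x^*$ has radius at most $t_*$. For $t_*=0$ the null space of $F'(x^*)$ is all of $C[0,1]$. The ratio is $u=1/9$ for $q=0$ and $u=(8-\sqrt3)/81\approx0.0774$ for $q=1$. In general $u\le(\sqrt3+q/3)^{-2}$.

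**Example 3.2** Let $B_1=B_2=\mathbb R^3$ and define

$$F(\xi)=\Big(\xi_1+\xi_3^2-t_*^2,\ \ \xi_2\xi_3+\xi_1^2,\ \ \tfrac13(\xi_3^3-t_*^3)+\xi_1\xi_2^2\Big)^T .$$

Take $v=(0,0,1)^T$, so that $x^*=t_*v$. Give the coordinate axes the degrees $1,2,3$. Then $\kappa=1/68$, $\lambda=2/3$ and

$$G_t(\xi)=\Big(\xi_1+t\xi_3^2-t_*^2/t,\ \ \xi_2\xi_3+\xi_1^2,\ \ \tfrac13\xi_3^3+\xi_1\xi_2^2\Big)^T.$$

Estimating column sums gives $|G_t'(\xi)-I|\le2\rho+\rho^2+2T(1+\rho)$. This is less than $\kappa$ for $\rho=0.007$ and $T=10^{-6}$. The defect in $(C_4)$ is $t\xi_3^2+t_*^2/t\le2.1\,t=:w(t)$. Hence

$$r(t)\ge\frac{0.007-1953\,t}{21}>2.4\cdot10^{-4}\qquad(t_*<t\le T)$$

for all $t_*\in[0,T)$ and all $q$. Any convergence ball about $x^*$ again has radius at most $t_*$, and $|F'(x^*)^{-1}|\ge t_*^{-2}$ when $t_*>0$. For $q=0,1,2$ the ratios are $u\approx0.444,\ 0.397,\ 0.363$.

**Example 3.3** Let $F(\xi_1,\xi_2)=\frac12(\xi_1^2,\xi_2^2)$ on $\mathbb R^2$ with the maximum norm. Conditions $(C_1)$–$(C_4)$ hold with $x^*=o=0$, $v=(1,1)$, $m=2$, $\rho=1/51$ and $w=\delta=0$.

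Let $\varphi_1(x,y)$ be the projection of $y$ onto the first axis. The Newton point is $y=x/2$, so

$$\|\varphi_1(x,y)-x^*\|\le\tfrac12\|x-x^*\|,$$

which is a bound of the type assumed in [1]. However, the corrector steps leave the second coordinate equal to zero. Thus $F'(x_1)$ is singular, and the method breaks down for every $q$. Condition $(C_5)$ therefore cannot be replaced by such a bound alone.
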